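# DISCOUNTED DYNAMIC PROGRAMMING WITH BOUNDED SEMI-CONTINUOUS REWARDS: EXACT CONDITIONS ON THE LAW OF MOTION

Claude

*Autonomous unpublished manuscript*

This paper determines the action sets and the laws of motion for which every bounded Borel reward, upper semi-continuous in the action, admits stationary ε-optimal policies. The states and the actions form standard Borel spaces, the discount factor is fixed, and all policies are Borel measurable.

Nowak ([11], Theorem 5.1) obtained such policies when the action sets are closed in $R^n$ and the law of motion is setwise continuous in the action. More general action spaces and rewards are treated in [2], [3], [7], [12] and [13]. The existence theorems known to us retain setwise continuity, or impose topological conditions jointly in the state and the action [4], [5], or give up Borel policies [14].

We replace continuity by a condition which is necessary and sufficient (Theorem 6.1): *at all but countably many states the action set is σ-compact, and the restriction of the law of motion to each non-empty compact set of actions is setwise continuous at one point at least.* For the same class of rewards we also characterize the models in which policies optimal at the individual states can always be replaced by one stationary optimal policy (Theorem 6.2), and those in which an optimal policy always exists (Theorem 6.3). Sufficiency follows from classical selection theorems. Most of the work concerns necessity.

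## 1. Notation and definitions

An *SB-space* is a Borel subset of a Polish space. "Measurable" means Borel measurable, and "nearly all" means all but countably many. We write $M(X)$ for the space of bounded measurable real functions on $X$, with the supremum norm, and $H_x$ for the $x$-section of a set $H\subset X\times Y$. A *selection* of $H$ is a function on the projection of $H$ whose graph lies in $H$.

Let $N=\{1,2,\dots\}$, and let $\Omega=\{0,1\}^N$ be the space of subsets of $N$. The finite subsets form a countable set $\Omega_0$. The infinite ones form a set $\Omega_\infty$, which is homeomorphic to $N^N$ and is not σ-compact. A *Cantor set* is a homeomorphic copy of $\Omega$.

We use the following facts, in which $X$ is an SB-space and $Y$ is Polish.

**F1** (Arsenin, Kunugui, Saint Raymond; [9], 18.18 and 35.46). A Borel set in $X\times Y$ with σ-compact sections has a Borel projection and a measurable selection. It is a countable union of Borel sets with compact sections.

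**F2** (Baire; [9], 24.14 and 24.15). Let $g$ be a real function on a compact metric space. The sets $\{g>c\}$ and $\{g<c\}$ are σ-compact for all rational (equivalently, real) $c$ if and only if the restriction of $g$ to each non-empty compact set has a point of continuity. Such a function is of the *first class*, and its points of continuity form a comeagre set.

**F3** ([9], Section 13). Countably many measurable maps from $X$ into separable metric spaces become continuous in a suitable finer Polish topology with the same Borel sets.

**F4.** A continuous map from a Polish space onto an uncountable metric space is one-to-one on some Cantor set. (Take an uncountable set without isolated points on which the map is one-to-one. Then form a Cantor scheme of open sets which meet this set and have disjoint images at each level.)

**F5** (Mycielski; [9], 19.1). If $C$ is a Cantor set and $W\subset C\times C$ is meagre, then there is a Cantor set in $C$ no two distinct points of which form a pair in $W$.

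**F6** (Jankov, von Neumann; Blackwell, Ryll-Nardzewski; [9], 18.1 and 18.7). A Borel set $H\subset X\times Y$ has a universally measurable selection. It has a measurable selection if some transition probability $p$ satisfies $p(H_x|x)>0$ for all $x\in X$.

**F7** ([9], Sections 14 and 18). For every Cantor set $C$, some closed subset of $C\times N^N$ has a non-Borel projection on $C$. Some closed subset of $N^N\times N^N$ has non-empty sections and no measurable selection.

## 2. Selection theorem and two lemmas on Cantor sets

In this section $X$ is an SB-space and $(Y,\rho)$ is a compact metric space.

**THEOREM 2.1.** *Let $G\subset X\times Y$ be a Borel set with non-empty sections, and let $g\in M(G)$. Suppose that, for nearly all $x$, the sets $\{y\in G_x:g(x,y)>c\}$ are σ-compact for all $c$. Then $\bar g(x):=\sup_{y\in G_x}g(x,y)$ is measurable, and for each $\varepsilon>0$ there is a measurable selection $f$ of $G$ with $g(x,f(x))\ge\bar g(x)-\varepsilon$. One may take $\varepsilon=0$ if the set of maximum points of $g(x,\cdot)$ is non-empty for all $x$ and σ-compact for nearly all $x$.*

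Proof. A countable set of points $x$ does not affect measurability, and on it $f$ can be chosen point by point. We may therefore discard the exceptional points. The set $\{\bar g>c\}$ is the projection of $\{g>c\}$, so it is Borel by F1. To obtain $f$, apply F1 to $\{g>\bar g-\varepsilon\}$ or to $\{g=\bar g\}$. ∎

**LEMMA 2.1.** *Let $H\subset H'$ be Borel subsets of $X\times Y$. Suppose that for uncountably many $x$ no σ-compact set lies between $H_x$ and $H'_x$. Then there are a Cantor set $C\subset X$ and a continuous map $e:C\times\Omega\to Y$ such that, for $x\in C$,*
$$e(x,\alpha)\in H_x\quad(\alpha\in\Omega_\infty),\qquad e(x,\alpha)\notin H'_x\quad(\alpha\in\Omega_0).$$

Proof. By F3, $H$ has a complete separable metric $d$ giving a finer topology and the same Borel sets. Adding $\rho$ to it, we may assume that $d_x(y,y'):=d((x,y),(x,y'))\ge\rho(y,y')$. Each space $(H_x,d_x)$ is complete.

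For $t\in\Omega_0$ put $m(t):=\max t$, with $m(\emptyset):=0$, and $t^-:=t\setminus\{m(t)\}$. Let $Z$ be the Borel set of all systems $(x,(h_t)_{t\in\Omega_0},(y_t)_{t\in\Omega_0})$ such that
$$h_t\in H_x,\qquad y_t\in Y\setminus H'_x,\qquad \rho(h_t,y_t)\le2^{-m(t)},$$
and, for $t\ne\emptyset$,
$$d_x(h_t,h_{t^-})\le2^{-m(t^-)},\qquad \rho(y_t,y_{t^-})\le2^{-m(t)}.$$

We show that every $x$ as in the hypothesis is the first coordinate of a point of $Z$. Call a subset of $H_x$ *small* if it is contained in a σ-compact subset of $H'_x$. Remove from $H_x$ all small $d_x$-open sets. By the Lindelöf property, the remainder $H^*$ is non-empty and has no small non-empty relatively $d_x$-open subset.

Take any $h_\emptyset\in H^*$. Given $h_t\in H^*$, the set
$$V_t:=\{h\in H^*:d_x(h,h_t)<2^{-m(t)-1}\}$$
is not small. Hence its closure in $Y$ contains a point $y_t\notin H'_x$. For each $n>m(t)$ choose $h_{t\cup\{n\}}\in V_t$ within $\rho$-distance $2^{-n-1}$ of $y_t$. This recursion gives a point of $Z$.

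By F3 and F4, the first coordinate is one-to-one on some Cantor set in $Z$. We thus obtain a Cantor set $C\subset X$ and continuous functions $h_t,y_t:C\to Y$ which define a point of $Z$ for each $x\in C$. Put $\alpha_n:=\alpha\cap\{1,\dots,n\}$ and
$$e(x,\alpha):=\lim_n y_{\alpha_n}(x).$$
Since $\rho(y_{\alpha_n},y_{\alpha_{n-1}})\le2^{-n}$, the convergence is uniform and $e$ is continuous. For finite $\alpha$ we have $e(x,\alpha)=y_\alpha(x)\notin H'_x$. For infinite $\alpha$ the sequence $h_{\alpha_n}(x)$ is $d_x$-Cauchy. Its limit lies in $H_x$, and equals $e(x,\alpha)$ because $m(\alpha_n)\to\infty$. ∎

**LEMMA 2.2.** *Let $\kappa$ be a transition probability from $X$ to $X$. Every Cantor set $C_0\subset X$ contains a Cantor set $C$ such that $\kappa(C\setminus\{x\}|x)=0$ for all $x\in C$.*

Proof. By F3 and F4 there is a Cantor set $C_1\subset C_0$ on which the countably many functions $\kappa(V|\cdot)$, with $V$ clopen in $C_0$, are continuous. The set $\{(x,x')\in C_1\times C_1:\kappa(\{x'\}|x)>0\}$ is Borel and has countable sections. It is therefore meagre, by the Kuratowski–Ulam theorem. By F5 there is a Cantor set $C_2\subset C_1$ with $\kappa(\{x'\}|x)=0$ for distinct $x,x'\in C_2$.

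We construct a Cantor scheme of non-empty clopen sets $U_\sigma\subset C_2$, $\sigma\in\{0,1\}^n$, with diameters tending to zero, such that
$$\kappa(U_\tau|x)<4^{-n}\qquad(x\in U_\sigma;\ \sigma,\tau\in\{0,1\}^n,\ \sigma\ne\tau).$$
Start with $U_\emptyset=C_2$. Choose two points in each set of level $n-1$, and denote these $2^n$ points by $x_\sigma$. They have disjoint clopen neighbourhoods $V_\sigma$ in $C_0$ with $\kappa(V_\tau|x_\sigma)<4^{-n}$ for $\tau\neq\sigma$. By continuity, sufficiently small clopen neighbourhoods $U_\sigma\subset V_\sigma\cap C_2$ of the points $x_\sigma$ have the required properties.

Let $C$ be the Cantor set of this scheme. If $x\in C\cap U_\sigma$ and $\sigma$ has length $n$, then $\kappa(C\setminus U_\sigma|x)\le2^{-n}$. As $n\to\infty$, these sets increase to $C\setminus\{x\}$. ∎

Theorem 2.1 is a form of known results. Brown and Purves [2] treat semi-continuous functions on σ-compact sections, Freedman [5] uses level sets of type $F_\sigma$, and Rieder [12] gives a general scheme. Lemma 2.1 is a parametric form of the theorems of Hurewicz and of Kechris, Louveau and Woodin ([9], 21.18 and 21.22). Such parametric theorems are due to Holický and Zelený [8], who used them to prove a converse of F1; see also Milewski and Pol [10]. We have included a proof of the version needed here.

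## 3. Dynamic programming model

We use the model $(S,A,\varphi,q,r,\beta)$ of [11], with a general action space and bounded rewards.

(i) The state space $S$ and the action space $A$ are non-empty SB-spaces. We regard $A$ as a Borel subset of the Hilbert cube $(Y,\rho)$.

(ii) The set of actions available at $s$ is $\varphi(s)\subset A$. The graph $G$ of $\varphi$ is Borel, and there is a measurable $f_0:S\to A$ with $f_0(s)\in\varphi(s)$ for all $s$.

(iii) The law of motion $q$ is a transition probability from $G$ to $S$.

(iv) The reward $r$ belongs to $M(G)$, and $0<\beta<1$.

A *policy* $\pi=\{\pi_n\}$ draws the action $a_n\in\varphi(s_n)$ from a measurable transition probability $\pi_n$, given the history $(s_1,a_1,\dots,s_n)$. The *stationary* policy $f^{(\infty)}$, where $f$ is a measurable selection of $G$, takes $a_n=f(s_n)$. We write $\mathbf P^\pi_s$ and $\mathbf E^\pi_s$ for probability and expectation when $s_1=s$, and put
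$$v_\pi(s):=\mathbf E^\pi_s\sum_{n\in N}\beta^{n-1}r(s_n,a_n),\qquad v(s):=\sup_\pi v_\pi(s).$$
Each $v_\pi$ is measurable. A policy is *ε-optimal* if $v_\pi\ge v-\varepsilon$ on $S$, *optimal* if $v_\pi=v$, and *optimal at $s$* if $v_\pi(s)=v(s)$.

For $u\in M(S)$ put
$$w_u(s,a):=\int_S u(s')\,q(ds'|s,a).$$
The assumptions of [11] are the following.

**A1.** For all $u\in M(S)$ and $s\in S$, the function $w_u(s,\cdot)$ is continuous on $\varphi(s)$.

**A2.** $r\in M(G)$, and $r(s,\cdot)$ is upper semi-continuous on $\varphi(s)$ for all $s$.

We shall also use a weaker form of A2.

**A2′.** $r\in M(G)$, and for nearly all $s$ every set $\{a\in\varphi(s):r(s,a)>c\}$ is an $F_\sigma$ in $\varphi(s)$.

This allows $r(s,\cdot)$ to be upper semi-continuous, lower semi-continuous, or a pointwise limit of continuous functions.

## 4. Criteria of optimality and ε-optimality

For $u\in M(S)$ define
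$$Tu(s):=\sup_{a\in\varphi(s)}\big(r(s,a)+\beta w_u(s,a)\big),\qquad \gamma_u(s,a):=r(s,a)+\beta w_u(s,a)-u(s).$$
Since $\mathbf E^\pi_s w_u(s_n,a_n)=\mathbf E^\pi_s u(s_{n+1})$, telescoping gives
$$v_\pi(s)-u(s)=\mathbf E^\pi_s\sum_{n\in N}\beta^{n-1}\gamma_u(s_n,a_n).\tag{4.1}$$
The next theorem collects standard consequences of this identity.

**THEOREM 4.1** (cf. [1], [15], and [11], Section 4). *Let $u\in M(S)$ and $Tu=u$. Then:*

(i) *$v=u$;*

(ii) *if $\varepsilon\ge0$ and a measurable selection $f$ satisfies $\gamma_u(s,f(s))\ge-\varepsilon(1-\beta)$ for all $s$, then $f^{(\infty)}$ is ε-optimal;*

(iii) *every state has a policy optimal at that state if and only if $\gamma_u(s,\cdot)$ has a zero for every $s$;*

(iv) *if an optimal policy exists, then some measurable selection $f$ satisfies $\gamma_u(s,f(s))=0$ for all $s$.*

Proof. We have $\gamma_u\le0$, so $v\le u$ by (4.1).

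Let $\delta\ge0$ be such that all sections of $\{\gamma_u\ge-\delta\}$ are non-empty. This holds for every $\delta>0$. By F6 this set has a universally measurable selection $g$. Fix $s$, and let $\lambda_n$ be the distribution of the $n$-th state of the chain which starts at $s$ and uses the actions $g(s_n)$. There is a Borel set of full measure for all $\lambda_n$ on which $g$ is Borel measurable. Put $f=g$ on this set and $f=f_0$ elsewhere. By induction, $f^{(\infty)}$ gives the same distributions $\lambda_n$. Hence
$$v_{f^{(\infty)}}(s)\ge u(s)-\delta/(1-\beta).$$
This proves (i), and the case $\delta=0$ proves the "if" part of (iii). Assertion (ii) follows from (i) and (4.1).

If $\pi$ is optimal at $s$, then (4.1) shows that $\pi_1(\cdot|s)$ is concentrated on the zeros of $\gamma_u(s,\cdot)$. This completes (iii) and, together with F6, gives (iv). ∎

## 5. Conditions on the law of motion

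Let $K\subset\varphi(s)$. We say that $q$ is *continuous on $K$ at $a\in K$* if, for every Borel set $B\subset S$, the restriction of $q(B|s,\cdot)$ to $K$ is continuous at $a$. By uniform approximation, the same is then true of every $w_u(s,\cdot)$. If this holds at all $a\in K$, we say that $q$ is *continuous on $K$*. We consider two conditions.

**B1.** For nearly all $s$, the set $\varphi(s)$ is σ-compact, and every non-empty compact $K\subset\varphi(s)$ contains a point at which $q$ is continuous on $K$.

**B2.** For nearly all $s$, the set $\varphi(s)$ is a countable union of compact sets on each of which $q$ is continuous.

If the action sets are σ-compact, then A1 implies B2. By the Baire category theorem, B2 implies B1.

To construct rewards for which good policies do not exist, we need one set $B$, or one function $u$, which exhibits the failure of these conditions at uncountably many states at once. We therefore introduce two conditions in which the exceptional states may depend on $B$, $c$ and $u$.

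**B1′.** For each Borel set $B\subset S$ and each real $c$, the set $\{a\in\varphi(s):q(B|s,a)>c\}$ is σ-compact for nearly all $s$.

**B2′.** For each $u\in M(S)$, the graph of $w_u(s,\cdot)$ is σ-compact for nearly all $s$.

Note that a map into a metric space has a σ-compact graph exactly when its domain is a countable union of compact sets on each of which it is continuous.

Fix a countable algebra $\mathcal D$ generating the Borel σ-field of $S$. For $a\in K\subset\varphi(s)$ put
$$\omega_s(B,K,a):=\inf_{\delta>0}\ \sup\{|q(B|s,b)-q(B|s,a)|:b\in K,\ \rho(a,b)<\delta\}.$$
For $0<\eta\le1$, call $a$ an *η-hidden discontinuity of $K$* if $\omega_s(D,K,a)=0$ for all $D\in\mathcal D$, but $\omega_s(B,K,a)>\eta$ for some Borel set $B$.

A *sample* is a system $z=(s,(a_i)_{i\in N},(\eta_i)_{i\in N})$ with $a_i\in\varphi(s)$ and $\eta_i\in[0,1]$. We put $\mu_i^z:=q(\cdot|s,a_i)$, and denote by $K_z$ the closure of $\{a_i:i\in N\}$ in $Y$. A sample is *singular* if for every $i$, every $\delta>0$ and every finite measure $\lambda$ on $S$ there are $j\in N$ and $D\in\mathcal D$ such that
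$$\rho(a_i,a_j)<\delta,\qquad\lambda(D)<\delta,\qquad\mu_j^z(D)\ge\eta_i.\tag{5.1}$$

**LEMMA 5.1.** *Let $\emptyset\ne K\subset\varphi(s)$, and let $J$ be a dense subset of $K$. Suppose that each $a\in J$ is an $\eta(a)$-hidden discontinuity of $K$. Then there is a singular sample $(s,(a_i),(\eta_i))$ with all $a_i\in K$, such that the points $a_i\in J$ are dense in $K$ and satisfy $\eta_i=\eta(a_i)$.*

Proof. Put $\Phi(a):=(a,(q(D|s,a))_{D\in\mathcal D})\in Y\times[0,1]^{\mathcal D}$. Choose a sequence $(a_i)$ in $K$ which includes a dense subset of $J$, and for which the points $\Phi(a_i)$ are dense in $\Phi(K)$. Let $\eta_i:=\eta(a_i)$ if $a_i\in J$, and $\eta_i:=0$ otherwise. In the second case (5.1) holds with $j=i$ and $D=\emptyset$.

Let $a=a_i\in J$, and take $B$ with $\omega_s(B,K,a)>\eta_i$. Choose $B'\in\mathcal D$ so that $D':=B\triangle B'$ satisfies
$$\lambda(D')<\delta,\qquad q(D'|s,a)<\omega_s(B,K,a)-\eta_i.$$
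For $b\in K$ we have
$$|q(B|s,b)-q(B|s,a)|\le q(D'|s,b)+|q(B'|s,b)-q(B'|s,a)|+q(D'|s,a).$$
The middle term tends to zero as $b\to a$. Hence $q(D'|s,b)>\eta_i$ for some $b\in K$ with $\rho(a,b)<\delta$. Approximating $D'$ in the measure $\lambda+q(\cdot|s,b)$, we find $D\in\mathcal D$ with $\lambda(D)<\delta$ and $q(D|s,b)>\eta_i$. It remains to take $\Phi(a_j)$ sufficiently close to $\Phi(b)$. ∎

**LEMMA 5.2.** *Let $Z$ be a Borel set of samples such that $K_z\subset\varphi(s)$ for all $z\in Z$. Suppose that the singular samples in $Z$ have uncountably many different first coordinates. Then there is a Borel set $B\subset S$ such that the samples $z\in Z$ satisfying*
$$\omega_s(B,K_z,a_i)\ge\eta_i/2\qquad(i\in N)$$
*have uncountably many different first coordinates.*

Proof. By F3, give $Z$ a complete separable metric in which the coordinates of $z$ and all the functions $z\mapsto\mu_i^z(D)$, $D\in\mathcal D$, are continuous. Choose an uncountable set $Z_0\subset Z$ of singular samples with pairwise different first coordinates. After deleting countably many points, we may assume that $Z_0$ has no isolated points.

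We construct sets $B_n\in\mathcal D$, integers $m_0<m_1<\dots$, and open sets $O_\sigma\subset Z$, $\sigma\in\{0,1\}^n$, each of which meets $Z_0$. We start with $B_0=\emptyset$, $m_0=1$ and $O_\emptyset=Z$. At level $n\ge1$ the sets $O_\sigma$ will have diameters less than $2^{-n}$, pairwise disjoint projections on $S$, and closures contained in their predecessors. Moreover, for $z\in O_\sigma$ and $i\le m_{n-1}$ we shall have
$$\mu_i^z(B_n\triangle B_{n-1})<2^{-n},\tag{5.2}$$
and, for some $j\le m_n$,
$$\rho(a_i,a_j)<2^{-n},\qquad|\mu_i^z(B_n)-\mu_j^z(B_n)|>\eta_i/2-2^{-n}.\tag{5.3}$$

Suppose that level $n-1$ is complete. Choose two points of $Z_0$ in each of its open sets, and denote these $2^n$ points by $z_\sigma$. We obtain $B_n$ from $B_{n-1}$ by finitely many changes, one for each pair $(\sigma,i)$ with $i\le m_{n-1}$.

Assume that the current set $B'\in\mathcal D$, put in place of $B_n$, satisfies (5.2) for all pairs and (5.3) for the pairs already treated. This is true at the start, when $B'=B_{n-1}$. These are finitely many strict inequalities. Let $\lambda$ be the sum of the measures occurring in them. There is $\delta\in(0,2^{-n})$ such that they survive every change of $B'$ within a set of $\lambda$-measure less than $\delta$.

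For the next pair $(\sigma,i)$ put $z=z_\sigma$, and take $j$ and $D$ from (5.1). Then
$$\mu_j^z(B'\cup D)-\mu_j^z(B'\setminus D)=\mu_j^z(D)\ge\eta_i.$$
So one of the two numbers on the left differs from $\mu_i^z(B')$ by at least $\eta_i/2$. Replace $B'$ by the corresponding set. Since $\mu_i^z\le\lambda$, this changes $\mu_i^z(B')$ by less than $2^{-n}$. Thus (5.3) now holds for $(\sigma,i)$ as well, and the earlier inequalities are preserved.

Let $B_n$ be the final set, and let $m_n>m_{n-1}$ exceed all the indices $j$ used. Conditions (5.2) and (5.3) are open in $z$, and the points $z_\sigma$ have different first coordinates. We can therefore take for $O_\sigma$ a small neighbourhood of $z_\sigma$. This completes the construction.

Put $B:=\limsup_n B_n$. Each infinite branch of the scheme determines a sample $z\in Z$ which lies in all its open sets, and different branches give different first coordinates. Since $B\triangle B_n\subset\bigcup_{k>n}(B_k\triangle B_{k-1})$, inequality (5.2) gives
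$$\mu_i^z(B\triangle B_n)\le2^{-n}\qquad(i\le m_n).$$
By (5.3), for each $i$ and all large $n$ there is $j$ with
$$\rho(a_i,a_j)<2^{-n},\qquad|\mu_i^z(B)-\mu_j^z(B)|>\eta_i/2-3\cdot2^{-n}.$$
Letting $n\to\infty$ proves the lemma. ∎

**THEOREM 5.1.** *Condition* B1 *is equivalent to* B1′, *and* B2 *is equivalent to* B2′.

Proof. By F2, B1 implies B1′. It is immediate that B2 implies B2′.

*Assume* B1′. Apply it with $B=S$ and $c=0$, and then with all $B\in\mathcal D$ and all rational $c$. We obtain a countable set $S_0$ such that, for $s\notin S_0$, the set $\varphi(s)$ is σ-compact and each $q(D|s,\cdot)$, $D\in\mathcal D$, is of the first class on every compact subset of $\varphi(s)$. By F1,
$$G\setminus(S_0\times A)=\bigcup_k G_k,\tag{5.4}$$
where the sets $G_k$ are Borel and have compact sections.

Let $Z$ consist of the samples with the following two properties: all $a_i$ lie in one section $(G_k)_s$; and for some rational $\eta>0$ the points $a_i$ with $\eta_i\ge\eta$ are dense in $K_z$. Then $Z$ is Borel, and $K_z\subset\varphi(s)$ for $z\in Z$.

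Suppose that $s\notin S_0$, and that $q$ has no point of continuity on some non-empty compact set $K'\subset\varphi(s)$. By F2, the points $a\in K'$ with $\omega_s(D,K',a)=0$ for all $D\in\mathcal D$ are comeagre in $K'$. Each of them lies in some $(G_k)_s$ and is an η-hidden discontinuity of $K'$ for some rational $\eta>0$. By the category theorem, there are $k$, $\eta$ and a non-empty relatively open set $K\subset K'$ in which the η-hidden discontinuities belonging to $(G_k)_s$ are dense. As $(G_k)_s$ is closed, it contains $K$. As $K$ is open in $K'$, these points are also η-hidden discontinuities of $K$. By Lemma 5.1, $s$ is the first coordinate of a singular sample in $Z$.

If B1 fails, this applies to uncountably many $s$. Lemma 5.2 then gives a set $B$ such that, for uncountably many $s$, the function $\omega_s(B,K_z,\cdot)$ is bounded away from zero on a dense subset of some compact set $K_z\subset\varphi(s)$. The restriction of $q(B|s,\cdot)$ to $K_z$ therefore has no point of continuity. By F2, one of the sets
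$$\{a\in\varphi(s):q(B|s,a)>c\},\qquad\{a\in\varphi(s):q(S\setminus B|s,a)>c\}$$
fails to be σ-compact for some rational $c$. The same $c$ and the same alternative occur for uncountably many $s$, contrary to B1′.

*Assume* B2′. Write $\mathcal D=\{D_n:n\in N\}$, and let $H_s\subset Y\times[0,1]^N$ be the graph of the map $a\mapsto(q(D_n|s,a))_{n\in N}$ on $\varphi(s)$. We first show that $H_s$ is σ-compact for nearly all $s$.

If not, Lemma 2.1 with $H'=H$ gives a Cantor set $C\subset S$ and a continuous map $e=(e_0,e_1,e_2,\dots)$ such that $e(s,\alpha)\in H_s$ exactly when $\alpha$ is infinite. For $0<t<1/2$ put
$$u_t:=\sum_{n\in N}t^n1_{D_n},\qquad g_t(s,\alpha):=\Big(e_0(s,\alpha),\ \sum_{n\in N}t^ne_n(s,\alpha)\Big).$$
If $\alpha$ is infinite, then $g_t(s,\alpha)$ lies in the graph of $w_{u_t}(s,\cdot)$. For fixed $s$ and finite $\alpha$ this happens for only finitely many $t$. Indeed, either $e_0(s,\alpha)\notin\varphi(s)$, or
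$$\sum_n t^n\big(e_n(s,\alpha)-q(D_n|s,e_0(s,\alpha))\big)$$
is a non-zero power series with bounded coefficients.

Thus the pairs $(s,t)$ for which it happens for some finite $\alpha$ form a Borel set with countable $s$-sections. Apply Fubini's theorem to a non-atomic probability on $C$ and Lebesgue measure. We find $t$ such that, for uncountably many $s$, the inverse image of the graph of $w_{u_t}(s,\cdot)$ under the continuous map $g_t(s,\cdot)$ is $\Omega_\infty$. These graphs are not σ-compact, contrary to B2′.

Hence, for $s$ outside a countable set $S_0$, the set $\varphi(s)$ is a countable union of compact sets on which all $q(D|s,\cdot)$, $D\in\mathcal D$, are continuous. Take a decomposition (5.4). Now let $Z$ be the Borel set of samples such that all $a_i$ lie in one section $(G_k)_s$ and the points $a_i$ with $\eta_i>0$ are dense in $K_z$.

Call a subset of $\varphi(s)$ *tame* if it can be covered by countably many compact subsets of $\varphi(s)$ on which $q$ is continuous. Suppose that $s\notin S_0$ and that $\varphi(s)$ is not tame. Then some $(G_k)_s$ contains a compact set $K'$ which is not tame and on which all $q(D|s,\cdot)$, $D\in\mathcal D$, are continuous. Remove from $K'$ all its tame relatively open subsets. By the Lindelöf property, the remainder $K$ is a non-empty compact set with no tame non-empty relatively open subset. Relatively open subsets of $K$ are σ-compact, so each non-empty one contains a point at which $q$ is not continuous on $K$. Every such point is a hidden discontinuity. By Lemma 5.1, $s$ is the first coordinate of a singular sample in $Z$.

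If B2 fails, Lemma 5.2 gives a set $B$ such that, for uncountably many $s$, the restriction of $q(B|s,\cdot)$ to some compact set $K_z\subset\varphi(s)$ has a dense set of discontinuities. By the category theorem, $K_z$ is not a countable union of compact sets on which this function is continuous. This contradicts B2′ for $u=1_B$. ∎

For a single sequence of measures, altering a set successively on sets of small measure is the classical gliding hump method. Lemma 5.2 carries it out along a Cantor set of states, with one resulting set $B$ for all of them.

## 6. Existence of optimal and ε-optimal policies

Throughout this section $S$, $A$, $\varphi$, $q$ and $\beta$ are fixed as in Section 3, and the reward varies.

**THEOREM 6.1.** *The following statements are equivalent:*

(i) *Condition* B1 *holds.*

(ii) *For every reward satisfying* A2′, *the function $v$ is measurable, $Tv=v$, and there is a stationary ε-optimal policy for each $\varepsilon>0$.*

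(iii) *For every reward satisfying* A2 *and each $\varepsilon>0$ there is an ε-optimal policy.*

(iv) *For every reward satisfying* A2, *the function $v$ is measurable.*

Proof. (i)⇒(ii). Let $u\in M(S)$, and let $s$ be a state which is exceptional neither in B1 nor in A2′. By F2, $w_u(s,\cdot)$ is of the first class on each compact subset of $\varphi(s)$. Since $\varphi(s)$ is σ-compact, so are all the sets $\{w_u(s,\cdot)>c\}$ and $\{r(s,\cdot)>c\}$. The same follows for
$$\{r(s,\cdot)+\beta w_u(s,\cdot)>c\}=\bigcup_{t\ \text{rational}}\{r(s,\cdot)>t\}\cap\{\beta w_u(s,\cdot)>c-t\}.$$
By Theorem 2.1, $T$ maps $M(S)$ into itself. It is a contraction with constant $\beta$, and its fixed point is $v$ by Theorem 4.1(i). Theorem 2.1 also gives a measurable selection $f$ with $\gamma_v(s,f(s))\ge-\varepsilon(1-\beta)$. By Theorem 4.1(ii), $f^{(\infty)}$ is ε-optimal.

(ii)⇒(iii) holds because A2 implies A2′.

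(iii)⇒(iv) holds because $v$ is then a uniform limit of measurable functions $v_\pi$.

(iv)⇒(i). Suppose that B1 fails. By Theorem 5.1 there are $B$ and $c$ such that
$$H:=\{(s,a)\in G:q(B|s,a)>c\}$$
has uncountably many sections which are not σ-compact. Necessarily $c<1$. If $c<0$, we replace $(B,c)$ by $(S,0)$, so we may assume that $0\le c<1$. Lemma 2.1 gives a Cantor set $C_0\subset S$ and a continuous map $e:C_0\times\Omega\to Y$ such that $e(s,\alpha)\in H_s$ exactly when $\alpha$ is infinite.

Enumerate $\Omega_0$ as $\{\alpha^k:k\in N\}$. Put $f_k(s):=e(s,\alpha^k)$ if $s\in C_0$ and this point lies in $\varphi(s)$, and $f_k(s):=f_0(s)$ otherwise. Define transition probabilities from $S$ to $S$ by
$$Q(\cdot|s):=\sum_{k\ge0}2^{-k-1}q(\cdot|s,f_k(s)),\qquad\kappa:=\sum_{n\ge1}2^{-n}Q^n.$$
By Lemma 2.2 there is a Cantor set $C\subset C_0$ such that
$$Q^n(C\setminus\{s\}|s)=0\qquad(s\in C,\ n\ge1).\tag{6.1}$$

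By F7, some closed subset of $C\times\Omega_\infty$ has a non-Borel projection $E\subset C$. Let $\Lambda$ be its closure in $C\times\Omega$, and put
$$F:=\{(s,e(s,\alpha)):(s,\alpha)\in\Lambda\}.$$
The set $F$ is compact, and the projection of $F\cap H$ is $E$. If $s\notin E$, then $\Lambda_s\subset\Omega_0$, whence
$$F_s\cap\varphi(s)\subset\{f_k(s):k\in N\}.\tag{6.2}$$

Put $u:=1_B$ and $\theta:=1/(1-\beta)$. Define $r:=\max(r_0,r_1)$ on $G$, where
$$r_0(s,a):=\begin{cases}u(s)-\beta w_u(s,a)&\text{if }a=f_0(s),\\-\theta&\text{otherwise,}\end{cases}\qquad r_1(s,a):=\begin{cases}u(s)-\beta c&\text{if }(s,a)\in F,\\-\theta&\text{otherwise.}\end{cases}$$
In both definitions the first value exceeds $-\theta$ and is taken on a closed set of actions. Hence $r$ satisfies A2. The function $\gamma:=\gamma_u$ has the following properties:

(a) $\gamma\le\beta$ on $G$, and $\gamma(s,f_0(s))\ge0$ for all $s$;

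(b) $\gamma>0$ exactly on $F\cap H$;

(c) $\gamma(s,a)\le\beta-\theta$ if $(s,a)\notin F$ and $a\ne f_0(s)$.

Let $s\in E$. Change $f_0$ at the single state $s$ to an action $a$ with $(s,a)\in F\cap H$. By (a), (b) and (4.1), the resulting stationary policy shows that $v(s)>u(s)$.

Now let $s\in C\setminus E$, and let $\pi$ be any policy. Denote by $\tau\le\infty$ the first $n$ for which $a_n\notin\{f_k(s_n):k\ge0\}$, and put $\nu_n(D):=\mathbf P_s^\pi(s_n\in D,\ \tau\ge n)$. Then
$$\nu_{n+1}(D)\le\int_S\sup_{k\ge0}q(D|x,f_k(x))\,\nu_n(dx).$$
By induction, $\nu_n$ is absolutely continuous with respect to $Q^{n-1}(\cdot|s)$, where $Q^0(\cdot|s)$ is the unit mass at $s$. By (6.1), almost surely $s_n\notin C\setminus\{s\}$, and hence $s_n\notin E$, for all finite $n\le\tau$.

By (b), the terms with $n<\tau$ in (4.1) are therefore non-positive. If $\tau$ is finite, then (6.2) and (c) give $\gamma(s_\tau,a_\tau)\le\beta-\theta$. Together with (a), this yields
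$$\sum_{n\ge\tau}\beta^{n-1}\gamma(s_n,a_n)\le\beta^{\tau-1}\Big(\frac{\beta}{1-\beta}-\theta\Big)<0.$$
Consequently $v_\pi(s)\le u(s)$.

We have shown that $\{s\in C:v(s)>u(s)\}=E$. Thus $v$ is not measurable. ∎

**THEOREM 6.2.** *The following statements are equivalent:*

(i) *Condition* B2 *holds.*

(ii) *Whenever the reward satisfies* A2 *and every state has a policy optimal at that state, there is a stationary optimal policy.*

(iii) *Under the same hypotheses there is an optimal policy, not necessarily stationary.*

Proof. (i)⇒(ii). By Theorem 6.1, $v\in M(S)$ and $Tv=v$. By Theorem 4.1(iii), each function $\gamma_v(s,\cdot)\le0$ has a zero. For nearly all $s$, this function is upper semi-continuous on each of countably many compact sets covering $\varphi(s)$. Its set of zeros is then σ-compact. Theorems 2.1 and 4.1(ii), with $\varepsilon=0$, give a stationary optimal policy.

(ii)⇒(iii) is obvious.

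(iii)⇒(i). Suppose that B2 fails. By Theorem 5.1 there is $u\in M(S)$, $\|u\|\le1$, such that the graph $H_s\subset Y\times[-1,1]$ of $w_u(s,\cdot)$ is not σ-compact for uncountably many $s$. Put
$$H'_s:=\{(a,t)\in\varphi(s)\times[-1,1]:t\le w_u(s,a)\},$$
and define $H''_s$ by the opposite inequality. Since $H_s=H'_s\cap H''_s$, for each such $s$ at least one of $H'_s$, $H''_s$ contains no σ-compact superset of $H_s$. Replacing $u$ by $-u$ if necessary, we may assume that this is true of $H'_s$ for uncountably many $s$. Let $C$ and $e=(e_1,e_2)$ be given by Lemma 2.1. For $s\in C$ and $a=e_1(s,\alpha)$ we then have
$$\begin{aligned}&a\in\varphi(s)\ \text{ and }\ e_2(s,\alpha)=w_u(s,a)&&\text{if }\alpha\in\Omega_\infty,\\&a\notin\varphi(s)\ \text{ or }\ e_2(s,\alpha)>w_u(s,a)&&\text{if }\alpha\in\Omega_0.\end{aligned}\tag{6.3}$$

Take a Borel set $E\subset C$ homeomorphic to $N^N$. By F7 there is a closed subset $\Lambda_0$ of $E\times\Omega_\infty$ with non-empty sections and no measurable selection. Let $\Lambda$ be its closure in $C\times\Omega$, and put
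$$\ell(s,a):=\min\{e_2(s,\alpha):(s,\alpha)\in\Lambda,\ e_1(s,\alpha)=a\},\qquad\min\emptyset:=+\infty.$$
The sets $\{\ell\le t\}$, $t$ real, are compact. For $s\in E$ define
$$r(s,a):=\max\{u(s)-\beta\ell(s,a),\,-3\}.$$
For $s\notin E$ put $r(s,f_0(s)):=u(s)-\beta w_u(s,f_0(s))$, and $r(s,a):=-3$ for all other actions. This reward satisfies A2.

By (6.3), $\ell\ge w_u$ on $G$, and so $\gamma_u\le0$. For $s\notin E$, the action $f_0(s)$ is a zero of $\gamma_u(s,\cdot)$. For $s\in E$, the zeros are exactly the actions $e_1(s,\alpha)$ with $(s,\alpha)\in\Lambda_0$, and there is at least one. Hence $Tu=u$, and by Theorem 4.1(iii) every state has a policy optimal at that state.

If an optimal policy existed, Theorem 4.1(iv) would give a measurable selection $f$ with $\gamma_u(s,f(s))=0$. The Borel set
$$\{(s,\alpha)\in\Lambda:s\in E,\ e(s,\alpha)=(f(s),w_u(s,f(s)))\}$$
would have non-empty compact sections over $E$. By (6.3) it would be contained in $\Lambda_0$. Then F1 would give a measurable selection of $\Lambda_0$, a contradiction. ∎

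**THEOREM 6.3.** *An optimal policy exists for every reward satisfying* A2 *if and only if all the sets $\varphi(s)$ are compact and* A1 *holds. In that case the policy can be chosen stationary.*

Proof. If the action sets are compact and A1 holds, then B2 holds. By Theorem 6.1, $v\in M(S)$ and $Tv=v$, and each $\gamma_v(s,\cdot)$ attains its supremum $0$. Theorems 4.1(iii) and 6.2 give a stationary optimal policy.

Conversely, suppose that one of the two conditions fails at a state $s_0$. If $\varphi(s_0)$ is not compact, put $u=0$ and choose distinct $b_n\in\varphi(s_0)$ with no cluster point in $\varphi(s_0)$. Otherwise A1 fails at $s_0$. Changing a sign if necessary, we then find $u$ with $\|u\|\le1$ and distinct $b_0,b_1,\ldots\in\varphi(s_0)$ such that $b_n\to b_0$ and $w_u(s_0,b_n)\to c>w_u(s_0,b_0)$. Define
$$r(s_0,b_n):=u(s_0)-\beta w_u(s_0,b_n)-1/n\qquad(n\in N),$$
and, in the second case, $r(s_0,b_0):=u(s_0)-\beta c$. For $s\ne s_0$ put $r(s,f_0(s)):=u(s)-\beta w_u(s,f_0(s))$. Put $r:=-3$ at all other points of $G$.

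Then A2 holds and $Tu=u$, but $\gamma_u(s_0,\cdot)$ has no zero. By Theorem 4.1(iv), there is no optimal policy. ∎

Closed subsets of $R^n$ are σ-compact, so the hypotheses of Nowak's Theorem 5.1 in [11] imply B2 and hence B1. Our Theorem 6.1 contains that result and weakens its assumptions on the action sets, on the law of motion and on the reward. For the class A2, no further weakening of the assumptions on $\varphi$ and $q$ is possible, even if randomized policies depending on the history are allowed. Since B1 and B2 do not involve $\beta$, the properties in Theorems 6.1 and 6.2 hold for all discount factors as soon as they hold for one.

The "if" part of Theorem 6.3 is known; see Furukawa [6], Himmelberg, Parthasarathy and Van Vleck [7], Schäl [13], and [11], Theorem 5.2. Feinberg and Kasyanov [3] allow non-compact action sets and unbounded inf-compact costs, but keep setwise continuity. Their theorem concerns a different class of rewards and is not contained in ours.

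The idea of destroying ε-optimality by means of a non-Borel projection goes back to Blackwell [1], who constructed a particular model. Theorem 6.1 shows that this can be done with a semi-continuous reward in every model violating B1. Its nearest predecessor is the converse of F1 due to Holický and Zelený [8]. That theorem corresponds to the necessity of σ-compactness in a one-stage problem and involves no law of motion. We have not found Theorems 5.1, 6.1 and 6.2 in the literature.

## 7. Appendix

We give two ways of verifying the conditions, and an example concerning boundedness.

**Transition densities.** The appendix of [11] derives A1 from the continuity of a density. The corresponding criterion for B1 is as follows.

*Suppose that $q(B|s,a)=\int_Bp(s,a,s')\,\mu(ds')$, where $\mu$ is σ-finite and $p\ge0$ is measurable. Suppose also that, for nearly all $s$, the set $\varphi(s)$ is σ-compact and all the sets $\{a\in\varphi(s):p(s,a,s')>c\}$ are $F_\sigma$ in $\varphi(s)$. Then* B1 *holds.*

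To prove this, fix such an $s$. By F1, for each rational $c>0$ the set $\{(s',a):p(s,a,s')>c\}$ is a countable union of Borel sets $F$ with compact $s'$-sections. We may assume that each $F$ has a projection of finite $\mu$-measure. Hence $p(s,\cdot,\cdot)$ is the limit of an increasing sequence of functions $p_n$, each a finite maximum of functions $c1_F$.

Each $p_n$ is upper semi-continuous in $a$ and is dominated by an integrable function of $s'$. By Fatou's lemma, $\int_Bp_n\,d\mu$ is upper semi-continuous in $a$. These integrals increase to $q(B|s,a)$, so the set $\{a\in\varphi(s):q(B|s,a)>c\}$ is σ-compact for every $c$. Thus B1′ holds, and Theorem 5.1 gives B1.

**Additive noise.** Let $S=R^m$, and let the next state be $g(s,a)+\xi$, where $g$ is measurable and the noise $\xi$ has a fixed Lebesgue density. Translation is continuous in $L^1$, and translates of a probability measure converge weakly only if the shifts converge. Hence $q$ is continuous on $K$ at $a$ exactly when the restriction of $g(s,\cdot)$ to $K$ is continuous at $a$.

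Take $S=R$, $\varphi(s)=[0,1]$ and $g(s,a)=s+h(a)$.

1. If $h$ is the indicator of $[1/2,1]$, then A1 fails at every state, but B2 holds.
2. If $h$ is increasing and has a jump at every rational point of $(0,1)$, then B1 holds and B2 fails. Every reward satisfying A2 admits stationary ε-optimal policies. For some such reward, every state has a policy optimal at that state, and yet no policy is optimal.
3. If $h$ is the indicator of the rationals, then B1 fails. Some reward satisfying A2 has a non-Borel function $v$.

The three classes of models in Section 6 are therefore different. In the first two examples $q$ is not even weakly continuous in the action.

**Boundedness.** The rewards in Theorem 6.1 cannot be allowed to be merely bounded from above, even under A1. This is shown by a standard construction with trees. Let the states be the pairs $(t,n)$, where $t$ is a possibly empty tree on $N$ and $n\ge0$ is an integer. The action $k\in N$ moves $(t,n)$ to $(\{\sigma:k\sigma\in t\},n+1)$. The reward is $0$ if $t\ne\emptyset$, and $-\beta^{-n}$ otherwise.

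Then $v(t,0)=0$ if $t$ has an infinite branch, and $v(t,0)=-\infty$ otherwise. The trees with an infinite branch form a non-Borel set ([9], 27.1). For an ε-optimal policy $\pi$ this set would equal the Borel set $\{t:v_\pi(t,0)>-\infty\}$, so no such policy exists.

## References

[1] D. Blackwell, *Discounted dynamic programming*, Ann. Math. Statist. 36 (1965), p. 226–235.

[2] L. D. Brown and R. Purves, *Measurable selections of extrema*, Ann. Statist. 1 (1973), p. 902–912.

[3] E. A. Feinberg and P. O. Kasyanov, *MDPs with setwise continuous transition probabilities*, Oper. Res. Lett. 49 (2021), p. 734–740.

[4] E. A. Feinberg, P. O. Kasyanov and N. V. Zadoianchuk, *Average cost Markov decision processes with weakly continuous transition probabilities*, Math. Oper. Res. 37 (2012), p. 591–607.

[5] D. A. Freedman, *The optimal reward operator in special classes of dynamic programming problems*, Ann. Prob. 2 (1974), p. 942–949.

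[6] N. Furukawa, *Markovian decision processes with compact action spaces*, Ann. Math. Statist. 43 (1972), p. 1612–1622.

[7] C. J. Himmelberg, T. Parthasarathy and F. S. Van Vleck, *Optimal plans for dynamic programming problems*, Math. Oper. Res. 1 (1976), p. 390–394.

[8] P. Holický and M. Zelený, *A converse of the Arsenin–Kunugui theorem on Borel sets with σ-compact sections*, Fund. Math. 165 (2000), p. 191–202.

[9] A. S. Kechris, *Classical descriptive set theory*, Springer, New York 1995.

[10] P. Milewski and R. Pol, *On a theorem of Holický and Zelený concerning Borel maps without σ-compact fibers*, Czechoslovak Math. J. 53 (2003), p. 535–543.

[11] A. Nowak, *Discounted dynamic programming on Euclidean spaces*, Zastosowania Matematyki 16 (1979), no. 3.

[12] U. Rieder, *Measurable selection theorems for optimization problems*, Manuscripta Math. 24 (1978), p. 115–131.

[13] M. Schäl, *Conditions for optimality in dynamic programming and for the limit of n-stage optimal policies to be optimal*, Z. Wahrscheinlichkeitstheorie verw. Geb. 32 (1975), p. 179–196.

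[14] S. E. Shreve and D. P. Bertsekas, *Universally measurable policies in dynamic programming*, Math. Oper. Res. 4 (1979), p. 15–30.

[15] R. E. Strauch, *Negative dynamic programming*, Ann. Math. Statist. 37 (1966), p. 871–890.

**STRESZCZENIE**

Dla modeli z dyskontem o borelowskich przestrzeniach stanów i decyzji scharakteryzowano te zbiory decyzji dopuszczalnych i prawa ruchu, przy których każda ograniczona borelowska funkcja wypłaty, półciągła z góry względem decyzji, dopuszcza borelowskie stacjonarne polityki ε-optymalne. Dla tej samej klasy wypłat uzyskano podobne charakteryzacje dotyczące polityk optymalnych.
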